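# THE PRICE OF BINNING: EXACT LIMITS FOR NONNEGATIVE LINEAR DENSITY ESTIMATORS IN MANY DIMENSIONS

Claude

*Autonomous unpublished manuscript*

A binned density estimator adds each observation to $u$ counters and reads $q$ counters at each point of evaluation. We determine how much accuracy this must cost, among all linear estimators with nonnegative weights. The criterion is worst-case integrated mean squared error over a second-order Sobolev class of periodic densities, as first the sample size and then the dimension $d$ tend to infinity. For $q\ge(d+1)(d+2)/2$, the least possible ratio to the error of the best nonnegative kernel estimator tends to an explicit function of the limits of $u^{1/d}$ and $q^{1/d}$. It equals 4 at subexponential cost, which means $2^{d/2+o(d)}$ times as many observations, and it exceeds 1 at every exponential cost. A bounded loss in sample size requires $uq\ge(cd)^{d/2}$ for some $c>0$, and ordinary fine binning achieves it at such a cost. Parallel results hold for the number of counters stored.

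*Key words and phrases.* Binned data, frequency polygons, averaged shifted histograms, statistical efficiency, computational lower bounds, Blaschke–Santaló inequality.

## 1. Introduction.

In this paper we ask how close an estimator can come to the accuracy of a kernel method while doing about as little work as a histogram. We optimize over all bin shapes, all ways of sharing an observation among bins, and all interpolation rules with nonnegative weights. We give lower bounds in every dimension and construct estimators that attain them as the dimension grows.

**1.1 *Motivation for a general theory.*** Scott (1985a) observed that the frequency polygon needs 27% more observations than the Epanechnikov kernel estimator in one dimension, and 51% more than its product version for bivariate Gaussian data. He introduced the averaged shifted histogram (ASH) to reduce this loss. With $m$ shifts per axis, however, one value of the ASH involves $(2m-1)^d$ bin counts. It is natural to hope that better bins or a better interpolant would give the accuracy of the kernel at a cost near that of the polygon.

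Within the class considered here, that hope fails by an amount that can be computed exactly. Put

$$\Psi(t)=\max_{0\le\rho\le1}\{(1-\rho^2)^2+2\rho t\},\qquad \Lambda(a,b)=\max\{a^2+b^2,\ \Psi(ab)\}.\tag{1.1}$$

Suppose that $q^{-1/d}\to a$ and $u^{-1/d}\to b$, with $q\ge(d+1)(d+2)/2$. In the setting of Section 2, the smallest worst-case integrated mean squared error (IMSE), relative to that of the best nonnegative kernel, tends to $\Lambda(a,b)^2$.

The term $a^2+b^2$ comes from a comparison of volumes. The term $\Psi$ comes from an entropy form of the Blaschke–Santaló inequality, and it keeps the ratio above 1 at every exponential cost. Where $\Psi$ dominates, our optimal estimators smooth mainly in some coordinates when an observation is recorded, and mainly in the others when the estimate is read.

**1.2 *Background on binned estimators.*** The errors of many particular rules are known. See Scott (1985a, b) and Hjort (1986) for frequency polygons and the ASH, and Jones (1989), Hall and Wand (1996) and Holmström (2000) for binned and interpolated kernel estimators. The best kernel, with no restriction on cost, goes back to Epanechnikov (1969) and Deheuvels (1977). We know of no earlier determination of the best efficiency available at a given cost.

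Counting the nonnegative sums touched by an update or a query is the convention of the semigroup model of data structures; see Fredman (1981). The closest tradeoffs of which we are aware concern near-neighbor search. Becker et al. (2016) use random spherical filters, and Andoni et al. (2017) and Kirshanova and Laarhoven (2021) prove lower bounds for such methods. Our overlapping balls resemble those filters, but the problem there is retrieval and does not involve the variance of a smoother. Charikar and Siminelakis (2017) use hashing to evaluate a prescribed kernel sum, whereas we leave the kernel free. Our use of random linear codes to build lattices follows Loeliger (1997) and Erez, Litsyn and Zamir (2005). The sources of the entropy inequality are discussed in the Appendix.

## 2. Counter estimators.

**2.1 *Construction and relationship with binned methods.*** Let $x_1,\dots,x_n$ be a random sample from a density $f$ on the unit torus $\mathbb R^d/\mathbb Z^d$. A *counter estimator* with $M$ counters has the form

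$$\hat f(x)=\frac1n\sum_{c=1}^M r_c(x)\sum_{i=1}^n w_c(x_i).\tag{2.1}$$

The writing weights $w_c$ and reading weights $r_c$ are bounded, measurable and nonnegative. They may depend on $n$, but not on the data. We impose no moment, shape or symmetry conditions. With $|\cdot|$ denoting the volume of a set, the average numbers of counters written and read are

$$u=\sum_c|\{w_c>0\}|,\qquad q=\sum_c|\{r_c>0\}|.$$

A histogram has $u=q=1$. A frequency polygon on simplices has $u=1$ and $q=d+1$. The ASH has $u=1$ and $q=(2m-1)^d$, and linear binning has $u=2^d$. An average of $k$ histograms on arbitrary fixed partitions has $u=q=k$.

**2.2 *Smoothness conditions and the kernel benchmark.*** Fix $L>0$. The *risk* of an estimator is the supremum of its IMSE over densities with $\|\Delta f\|_2\le L$. Consider a symmetric nonnegative kernel of compact support, scaled to have covariance $\sigma^2I$ and squared $L_2$ norm $A/\sigma^d$. Its risk is asymptotically

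$$\tfrac14L^2\sigma^4+A/(n\sigma^d).\tag{2.2}$$

The spherical Epanechnikov kernel minimizes $A$. If $\omega_d$ is the volume of the unit ball, the minimum is

$$A_d=\frac{2(d+2)}{\omega_d(d+4)^{1+d/2}}=\frac{B_d}{(2\pi e)^{d/2}},\qquad 1\le B_d\sim2e^{-2}\sqrt{\pi d}.$$

For $A=A_d$, let $E_n$ be the minimum of (2.2), attained at $\sigma_n$. Then $N_n=A_d/\sigma_n^d$ is the effective number of parameters of the kernel estimate, and $N_n/n=4E_n/(d+4)$. By scaling, all positive $\sigma$ and $R$ satisfy

$$\tfrac14L^2\sigma^4+R/n\ \ge\ E_n\,(R\sigma^d/A_d)^{4/(d+4)}.\tag{2.3}$$

Given budgets $u,q,m\in[1,\infty]$, take the infimum of the risk over counter estimators with costs at most $u$ and $q$ and with $M\le m^dN_n$. Thus $m$ plays the part of the number of shifts per axis. Divide this infimum by $E_n$, and let the *relative risk* $RR(u,q,m)$ be any limit point as $n\to\infty$. All our statements hold for every such limit point.

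Since $E_n$ is proportional to $n^{-4/(d+4)}$, the corresponding factor in sample size is $RR^{(d+4)/4}$.

We shall use the elementary bounds

$$(4/d)^{d/2}\le\omega_d\le(2\pi e/d)^{d/2},\qquad \max\{2t,\,1+t^2/2\}\le\Psi(t)\le1+t^2\quad(0\le t\le1).\tag{2.4}$$

For the second pair, take $\rho=1$ and $\rho=t/2$ in (1.1), and note that $(1-\rho^2)^2\le1-\rho^2$.

## 3. Lower bounds for the integrated mean squared error.

We shall view the weights of a counter estimator as the joint law of an evaluation point and a data point. The two points are independent given the counter that connects them. This independence forces them to be unusually close with a probability large enough to inflate the variance.

**THEOREM 1.** *In every dimension $d$, and for all budgets,*

$$RR(u,q,m)\ \ge\ \big[\Lambda(q^{-1/d},u^{-1/d})^{d/2}/B_d\big]^{4/(d+4)},\tag{3.1}$$

$$RR(u,q,m)\ \ge\ \big[\Psi(1/m)^{d/2}/B_d\big]^{4/(d+4)}-\frac4{d+4}.\tag{3.2}$$

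**3.1 *An inequality between spread and roughness.*** We write $H$ for discrete or differential entropy, and put $s(X)=e^{H(X)/d}/\sqrt{2\pi e}$ for a random vector in $\mathbb R^d$. The maximum entropy property of the Gaussian gives $E|X-EX|^2\ge d\,s(X)^2$.

**PROPOSITION 1.** *Let $C$ take at most $M$ values. Given $C=c$, let $X$ and $Y$ be independent, with bounded densities supported in a common ball of radius less than $1/4$. Suppose that the volumes on which these densities are positive, summed over $c$, are at most $q$ for $X$ and $u$ for $Y$. Suppose that the density $p$ of $(X,Y)$ modulo 1 satisfies $\iint p^2\le R$.*

*Put $\sigma^2=E|X-Y|^2/d$ and $v^2=R^{-2/d}/(2\pi e)$. Let $t\in[0,1]$ satisfy $t\le\max\{(uq)^{-1/d},(R/M)^{1/d}\}$. Then*

$$\sigma^2\ge v^2\max\{q^{-2/d}+u^{-2/d},\ \Psi(t)\},\tag{3.3}$$

*and, for $d\ge6$,*

$$R\sigma^d\ge A_d\,(1+t^2/125-6/d)^{d/2}.\tag{3.4}$$

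PROOF. Jensen's inequality and the chain rule give

$$-\log R\le-\iint p\log p\le H(C)+H(X\mid C)+H(Y\mid C).$$

Entropy is at most the logarithm of the measure of the support. Hence

$$H(C)+H(X\mid C)\le\log q,\qquad H(C)+H(Y\mid C)\le\log u,\qquad H(C)\le\log M.$$

Put $s_X=e^{H(X\mid C)/d}/\sqrt{2\pi e}$, and define $s_Y$ likewise. The three inequalities yield, in turn,

$$s_Y\ge vq^{-1/d},\qquad s_X\ge vu^{-1/d},\qquad s_Xs_Y\ge v^2(R/M)^{1/d}.$$

In particular $s_Xs_Y\ge tv^2$. Conditional independence, the Gaussian bound and Jensen's inequality give $\sigma^2\ge s_X^2+s_Y^2$. This proves the first half of (3.3).

Let $g$ be the density of $Z=X-Y$. Since $|Z|<1/2$, we have $g(z)=\int p(x,x-z)\,dx$ for $|z|<1/2$, and therefore $\int g^2\le R$. Fix $0\le\rho<1$. For each value of $C$, replace the independent pair by the coupling in Theorem 4 of the Appendix. Let $Z'$ be the new difference and $g'$ its density. Relative entropy $D$ decreases under mappings. Averaging over $C$, with Jensen's inequality for the covariance term, we obtain

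$$D(g'\|g)\le-\tfrac d2\log(1-\rho^2),\qquad E|Z'|^2\le d(\sigma^2-2\rho tv^2).\tag{3.5}$$

On the other hand,

$$\log R\ge\log E\,\frac{g(Z')^2}{g'(Z')}\ge-2D(g'\|g)-H(Z').$$

It follows that $E|Z'|^2/d\ge s(Z')^2\ge v^2(1-\rho^2)^2$. Combining this with (3.5) and taking the supremum over $\rho$ completes the proof of (3.3).

For (3.4), define $s_0$ by $R\omega_ds_0^{d/2}=1$. By (2.4), $s_0\le5dv^2$. Put $U(z)=\frac d4(1-|z|^2/s_0)$. For $\tau\ge0$, the Cauchy–Schwarz inequality gives

$$\Pr\{U(Z)\ge\tau\}\le(1-4\tau/d)_+^{d/4}\le e^{-\tau}.$$

Thus $Ee^{U(Z)/2}\le2$, and the variational inequality for relative entropy gives $EU(Z')/2\le D(g'\|g)+\log2$. Substituting (3.5), we find

$$d\sigma^2/s_0\ge1+\tfrac25\rho t+4\log(1-\rho^2)-(8\log2)/d.$$

At $\rho=t/25$ we have $4\log(1-\rho^2)\ge-5\rho^2$, so the right side is at least $1+t^2/125-6/d$. Finally,

$$R\sigma^d=\frac{(d\sigma^2/s_0)^{d/2}}{\omega_dd^{d/2}},\qquad A_d\le\frac1{\omega_dd^{d/2}},$$

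the latter because $(1+4/d)^{d/2}>2$. This proves (3.4). ∎

**3.2 *From risk to spread and roughness.*** Fix $d$. It suffices to consider a sequence of estimators that obey the budgets and have risks $\varepsilon^2=O(E_n)$. Put $K(x,y)=\sum_cr_c(x)w_c(y)$, and let $K$ also denote the integral operator. Then

$$IMSE=\|Kf-f\|_2^2+\frac1n\Big\{\iint K(x,y)^2f(y)\,dy\,dx-\|Kf\|_2^2\Big\}.\tag{3.6}$$

Taking $f=1$ shows that $\mu=\iint K$ satisfies $|\mu-1|\le\varepsilon$. Give $(C,X,Y)$ the density $r_c(x)w_c(y)/\mu$, and let $Z=X-Y$ on the torus.

Choose an integer $J$ so large that $\gamma=\sqrt2L/(2\pi j)^2\le1$ for all $j\ge J$. For such an integer $j$ and a coordinate $k$, average (3.6) over the four admissible densities

$$1\pm\gamma\cos2\pi jx_k,\qquad 1\pm\gamma\sin2\pi jx_k.$$

For large $n$, each has $\|Kf\|_2\le3$. With $\phi(x)=e^{2\pi ijx_k}$, the average squared bias is at least $\gamma^2\|K\phi-\phi\|_2^2/2$. Taking the inner product with $\phi$ shows that

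$$\|K\phi-\phi\|_2\ge|1-\mu E\cos2\pi jZ_k|.$$

Define $B\ge0$ by $B^2=\varepsilon^2+9/n-n^{-1}\iint K^2$. We conclude that

$$E(1-\cos2\pi jZ_k)\le(2\pi j)^2B/L+\varepsilon.$$

Therefore

$$E\psi(Z_k)\le\frac{2B}L+\frac\varepsilon{J^2},\qquad\text{where}\quad\psi(z)=\sum_{j=J}^{J+1}\frac{1-\cos2\pi jz}{(2\pi j)^2}.\tag{3.7}$$

On the circle, $\psi$ vanishes only at 0, where $\psi(z)\sim z^2$. Hence $Z\to0$ in probability. Choose $\eta<1/8$ so that $z^2\le(1+1/J)\psi(z)$ for $|z|\le3\eta$.

We next localize each counter. There is a point $z_c$ such that, in the metric of the torus,

$$\Pr\{|X-z_c|>\eta\mid c\}+\Pr\{|Y-z_c|>2\eta\mid c\}\le3\Pr\{|Z|>\eta\mid c\}.$$

Indeed, by the triangle inequality this holds on average when $z_c$ is an independent copy of $Y$ given $c$.

Condition on the event $\{|X-z_C|\le\eta,\ |Y-z_C|\le2\eta\}$, whose probability tends to 1. This preserves independence given $C$ and can only reduce the supports. Lift each ball to $\mathbb R^d$. The resulting triple satisfies the assumptions of Proposition 1, with

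$$R=(1+o(1))\iint K^2,\qquad\sigma^2\le(1+o(1))(1+1/J)(2B/L+\varepsilon/J^2).$$

Letting $J$ increase sufficiently slowly with $n$, we obtain

$$\varepsilon^2\ge\tfrac14L^2\sigma^4+R/n-o(E_n).\tag{3.8}$$

Now (2.3) and (3.3), with $t=(uq)^{-1/d}$, give (3.1).

For (3.2), replace $R$ by $\max(R,N_n)$, as Proposition 1 permits. This adds at most $4E_n/(d+4)$ to the right side of (3.8), and it allows the choice $t=1/m$. The theorem is proved.

## 4. Optimal counter estimators.

We now show that both bounds are attained in the limit.

**THEOREM 2.** *Let $d\to\infty$.*

(i) *If $u_d\ge1$, $q_d\ge(d+1)(d+2)/2$, $q_d^{-1/d}\to a$ and $u_d^{-1/d}\to b$, then*

$$RR(u_d,q_d,\infty)\to\Lambda(a,b)^2.$$

(ii) *For each fixed $m\in[1,\infty)$,*

$$RR(\infty,\infty,m)\to\Psi(1/m)^2.$$

*These limits are approached by estimators that integrate to one and obey the writing and reading budgets at every point.*

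The lower bounds follow from Theorem 1, since $B_d^{1/d}\to1$. The rest of this section gives the constructions.

**4.1 *Integrated mean squared error of a lattice rule.*** Let $\Gamma$ be a lattice with cell volume $V$ that contains $\ell\mathbb Z^d$ for some $\ell>0$. A *lattice rule* consists of nonnegative bounded functions $r$ and $w$, of bounded support, such that $w$ is a density with mean zero and

$$\sum_{c\in\Gamma}r(x-c)=1,\qquad\sum_{c\in\Gamma}r(x-c)\,c=x,\qquad\sum_{c\in\Gamma}w(y-c)=1/V.$$

Then $\int r=V$, and $K(x,y)=\sum_cr(x-c)w(y-c)$ integrates to one in each variable.

Let $\Sigma(x)$ be the covariance of $K(x,\cdot)$, with operator norm $\|\Sigma(x)\|$. Let "ave" denote the average over a lattice cell, and put $R=\operatorname{ave}\|K(x,\cdot)\|_2^2$. Let $\lambda/\pi$ be the length of a shortest nonzero vector of the dual lattice $\Gamma^*$. For a lattice rule, $u$ and $q$ will denote the maximum numbers of counters written and read.

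If $h$ is small and $1/(h\ell)$ is an integer, the kernel $K_h(x,y)=h^{-d}K(x/h,y/h)$ defines a counter estimator on the torus with $M=1/(Vh^d)$.

**PROPOSITION 2.** *Fix a lattice rule and $\kappa>0$, and let $h\sim\kappa\sigma_n$. Then $M/N_n\to1/(\kappa^dA_dV)$, and*

$$\limsup_{n\to\infty}\frac{\mathrm{risk}}{E_n}\le\frac{d\,\kappa^4\big(\operatorname{ave}\|\Sigma\|^2+16\lambda^{-4}\big)+4\kappa^{-d}R/A_d}{d+4}.\tag{4.1}$$

PROOF. The limit of $M/N_n$ is immediate. Write $f=f_0+f_1$, where $f_0$ contains the frequencies $j$ with $2\pi h|j|<\lambda$. For $\phi_j(x)=e^{2\pi ij\cdot x}$, we have

$$(K_h\phi_j-\phi_j)(x)=\phi_j(x)\,\chi_j(x/h),$$

where $\chi_j$ is $\Gamma$-periodic. Taylor's theorem gives $|\chi_j(x)|\le\frac12(2\pi h|j|)^2\|\Sigma(x)\|$. The frequencies of $f_0$ are distinct modulo $\Gamma^*/h$, so their errors are orthogonal. Since $K_h$ is doubly stochastic, it is a contraction on $L_2$. Hence

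$$\|K_hf-f\|_2\le\tfrac12h^2(\operatorname{ave}\|\Sigma\|^2)^{1/2}\|\Delta f_0\|_2+2h^2\lambda^{-2}\|\Delta f_1\|_2.$$

By the Cauchy–Schwarz inequality, the squared bias is at most $\frac14L^2h^4(\operatorname{ave}\|\Sigma\|^2+16\lambda^{-4})$.

The function $y\mapsto\int K(x,y)^2dx$ is bounded and $\Gamma$-periodic, with average $R$. After rescaling, its nonconstant part is orthogonal to $f_0$, while $\|f_1\|_2=O(h^2)$. By (3.6), the integrated variance is at most $(R+O(h^2))/(nh^d)$, uniformly in $f$. Dividing by $E_n$ gives (4.1). ∎

**4.2 *Spherical counters.*** Our basic rule writes to the lattice points within one radius of the observation, and reads those within another radius of the evaluation point.

**PROPOSITION 3.** *Fix $\alpha,\beta\in(0,1]$ with $\alpha^2+\beta^2\ge\Psi(\alpha\beta)$. There are rules on rational lattices such that, as $d\to\infty$,*

$$q^{1/d}\le\alpha^{-1}+o(1),\qquad u^{1/d}\le\beta^{-1}+o(1),\qquad V^{1/d}\to\sqrt{2\pi e}\,\alpha\beta,\tag{4.2}$$

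$$R^{1/d}\le(2\pi e)^{-1/2}+o(1),\qquad\operatorname{ave}(\|\Sigma\|-\alpha^2-\beta^2)_+^2\to0,\qquad\lambda\to\infty.\tag{4.3}$$

*We may also require $u=1$ if $\beta=1$, and $q\le(d+1)(d+2)/2$ if $\alpha=1$. Both may be required if $\alpha=\beta=1$.*

PROOF. Throughout, $d$ is large, and $\lesssim$ denotes an inequality up to a fixed power of $d$.

*The lattice.* Let $S$ and $T$ be the centered balls of radii $\alpha\sqrt d$ and $\beta\sqrt d$. Put $\delta=d^{-5}$, take a prime $P\in[d^6,2d^6]$, and let $\ell=P\delta$. Choose an integer $j$ so that $V=\delta^dP^j$ is within a factor $P$ of $(2\pi e)^{d/2}(\alpha\beta)^de^{-\sqrt d}$. Then $j/d\to5/6$. The numbers $N_S=|S|/V$ and $N_T=|T|/V$ satisfy

$$N_S^{1/d}\to1/\beta,\qquad N_T^{1/d}\to1/\alpha,\qquad N_S^{-1}+N_T^{-1}\lesssim e^{-\sqrt d}.$$

Let $G$ be a uniformly random $j\times d$ matrix modulo $P$, and put

$$\Gamma=\delta\{i\in\mathbb Z^d:\ Gi\equiv0\}.$$

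This lattice contains $\ell\mathbb Z^d$. With probability tending to 1, $G$ has full rank and the cell volume is $V$. We need three further properties.

First, $\Gamma^*$ consists of the points $i/\ell$ for which $i$ modulo $P$ lies in the row space of $G$. A nonzero residue does so with probability at most $P^{j-d}$. The expected number of nonzero dual vectors shorter than $d^{1/4}$ is therefore at most

$$\omega_d(2\ell d^{1/4})^dP^{j-d}=\omega_d(2d^{1/4})^dV\to0.$$

Second, call $x$ *good for $T$* if, for every monomial $g$ of degree at most 2,

$$\Big|\frac1{N_T}\sum_{z\in(\Gamma-x)\cap T}g(z)-\frac1{|T|}\int_Tg\Big|\le d^{-2}.\tag{4.4}$$

When $G$ has full rank and $x$ is uniform, $\Gamma-x$ is distributed as $\{\delta(i-\theta):Gi+k\equiv0\}$. Here $k$ is an independent uniform residue vector and $\theta$ is uniform on $[0,1)^d$. For unrestricted uniform $G$ and $k$, the events $Gi+k\equiv0$ are pairwise independent for distinct residues $i$. The grid points in $T$ have distinct residues, because $T$ has diameter less than $\ell$.

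Given $\theta$, the first term in (4.4) thus has variance $O(d^2/N_T)$. Its mean is a Riemann sum within $O(d^2\delta)$ of the second term, since $|g|=O(d)$ and the boundary cells have relative volume $O(d\delta)$. By Chebyshev's inequality, the expected fraction of bad points, on the event of full rank, is $\lesssim1/N_T$. The same definition and argument apply to $S$.

Third, let $U_S$ and $U_T$ be the uniform densities on the balls, and put $F=(U_S*U_S)(U_T*U_T)$. Each nonzero grid point in the support of $F$ belongs to $\Gamma$ with probability $P^{-j}$. Hence

$$E\Big[V\sum_{c\in\Gamma,\,c\ne0}F(c)\Big]\le\delta^d\sum_{z\in\delta\mathbb Z^d}F(z).\tag{4.5}$$

If $|z|=2\tau\sqrt d$ with $\tau\le\min(\alpha,\beta)$, then $T\cap(T+z)$ lies in a ball of radius $\sqrt{d(\beta^2-\tau^2)}$, and similarly for $S$. Thus

$$F(z)\le\frac{(1-\tau^2/\alpha^2)^{d/2}(1-\tau^2/\beta^2)^{d/2}}{|S|\,|T|},$$

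and $F$ vanishes for larger $\tau$. Divide the range of $\tau$ into intervals of length $1/d$. The grid cells belonging to the interval that begins at $\tau$ have total volume at most $\omega_dd^{d/2}(2\tau+3/d)^d$. The right side of (4.5), raised to the power $2/d$, is therefore at most

$$\frac1{2\pi e}\max_{0\le\tau\le\min(\alpha,\beta)}\frac{4\tau^2(\alpha^2-\tau^2)(\beta^2-\tau^2)}{(\alpha\beta)^4}+o(1).$$

Put $t=\alpha\beta$ and $\rho=\tau^2/t\in[0,1]$. By assumption $\alpha^2+\beta^2\ge(1-\rho^2)^2+2\rho t$. The fraction being maximized is consequently

$$\frac{4\rho\{t(1+\rho^2)-\rho(\alpha^2+\beta^2)\}}{t^2}\le4\zeta(1-\zeta)\le1,\qquad\zeta=\frac{\rho(1-\rho^2)}t.$$

By Markov's inequality we can now fix a matrix $G$ of full rank for which $\lambda\ge\pi d^{1/4}$, the two bad fractions are $\lesssim1/N_T$ and $\lesssim1/N_S$, and

$$V\sum_{c\ne0}F(c)\le(2\pi e)^{-d/2}e^{o(d)}.\tag{4.6}$$

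*Reading weights.* Suppose $x$ is good for $T$. Let the points $z\in(\Gamma-x)\cap T$ have number $N$, mean $\bar z$ and covariance $Q$. By (4.4), $|\bar z|=O(d^{-3/2})$ and $\|Q-\beta^2I\|=O(1/d)$. Give the counter $x+z$ the weight

$$\{1-\bar z^{\mathsf T}Q^{-1}(z-\bar z)\}/N=\{1+O(1/d)\}/N_T.$$

These weights are positive, sum to one and have barycenter $x$. Their covariance has norm at most $\beta^2+o(1)$.

If $x$ is bad, express it as a convex combination of at most $d+1$ vertices of a cube of $\ell\mathbb Z^d$ that contains it. We do this on one lattice cell and extend by translation. The covariance then has norm at most $d\ell^2$.

*Writing weights.* If $y$ is good for $S$, share it equally among the counters in $y+S$. Otherwise give it to the nearest counter. Let $w(y-c)$ be the share of $c$ divided by $V$.

The good set is symmetric, so $w$ is an even density. It has the form $w_1+w_0$, where $w_1\le(1+o(1))U_S$. The remainder $w_0$ is supported in the Voronoi cell, which lies in $[-\ell/2,\ell/2]^d$. It is bounded by $1/V$ and has mass $\lesssim1/N_S$. Hence the covariance of $w$ has norm at most $\alpha^2+o(1)$, and $\|w_0\|_2^2\le\|w\|_2^2\lesssim1/|S|$.

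We have $u\le2N_S$ and $q\le2N_T$, which gives (4.2). The matrix $\Sigma(x)$ is the sum of the writing and reading covariances, which gives the middle assertion of (4.3).

*Roughness.* Split $K$ into three parts and bound the average squared norm of each.

- The bad values of $x$ contribute $\lesssim1/(N_T|S|)$, since $\|K(x,\cdot)\|_2\le\|w\|_2$.
- For good $x$, the part containing $w_0$ contributes $\lesssim1/(N_T|S|)$, since the translates of $w_0$ have disjoint supports.
- The remaining part is at most $2V\sum_cU_T(x-c)U_S(y-c)$. It contributes at most $4V\sum_cF(c)$, and $VF(0)=1/(N_T|S|)$.

Since $(N_T|S|)^{1/d}\to\sqrt{2\pi e}$, the bound on $R$ follows from (4.6).

*The cases $\beta=1$ and $\alpha=1$.* Suppose $\beta=1$. A randomized choice among finitely many actions on a nonatomic space can be replaced by a deterministic choice that preserves, for each action, the integrals of finitely many integrable functions (Dvoretzky, Wald and Wolfowitz, 1951). Apply this to the shares on one lattice cell, preserving all monomials of degree at most 2. The mean and covariance of $w$ are unchanged, and now $u=1$. Moreover

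$$R=V^{-1}\operatorname{ave}\sum_cr(x-c)^2\lesssim1/|T|,$$

which is the required bound because $\beta=1$.

Suppose $\alpha=1$. Carathéodory's theorem replaces the reading weights at $x$ by nonnegative weights on at most $(d+1)(d+2)/2$ of the same counters, with the same moments through order 2. The choice can be made measurably, since only finitely many supports are possible on one cell. Now $R\le\|w\|_2^2\lesssim1/|S|$, which again suffices.

If both replacements are made, then $R\le1/V$, and this suffices because $\alpha=\beta=1$. ∎

**4.3 *Dividing the coordinates.*** Apply Proposition 2, with a fixed $\kappa>1$, to rules satisfying (4.3). The variance term in (4.1) tends to zero with $d$. The relative risk is thus at most

$$\kappa^4(\alpha^2+\beta^2)^2+o(1),\tag{4.7}$$

and $\kappa$ may be arbitrarily close to 1.

By (2.4), for each $t\in(0,1]$ there are numbers $0<\beta\le\alpha\le1$ such that

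$$\alpha\beta=t,\qquad\alpha^2+\beta^2=\Psi(t).\tag{4.8}$$

Take $t=1/m$. Then $(\kappa^dA_dV)^{-1/d}\to m/\kappa<m$, so the storage budget is met. This proves part (ii) of Theorem 2.

For part (i), first increase each of $a$ and $b$ slightly if it is less than 1. Since $\Lambda$ is continuous, it is enough to treat $a,b\in(0,1]$ and to obtain $q^{1/d}\le1/a+o(1)$ and $u^{1/d}\le1/b+o(1)$, together with the sharper bounds of Proposition 3 when $a$ or $b$ equals 1.

If $a^2+b^2\ge\Psi(ab)$, take $(\alpha,\beta)=(a,b)$. By (2.4), this includes all cases with $a=1$ or $b=1$.

Otherwise solve (4.8) with $t=ab$. Then $\beta<a<\alpha$, so for some $\theta\in(0,1)$,

$$a=\alpha^\theta\beta^{1-\theta},\qquad b=\beta^\theta\alpha^{1-\theta}.$$

Use the rule with parameters $(\alpha,\beta)$ in the first $\lfloor\theta d\rfloor$ coordinates, and the rule with parameters $(\beta,\alpha)$ in the others. Their product is a rule on a rational lattice. The quantities $u$, $q$ and $R$ multiply, $\Sigma$ is block diagonal, and $\lambda$ is the smaller of the two values. The costs are therefore as required, and (4.3) still holds.

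In both cases $\alpha^2+\beta^2=\Lambda(a,b)$, and (4.7) completes the proof of Theorem 2.

## 5. The cost of a bounded loss.

By (2.4), $\Lambda(a,b)>1$ whenever $ab>0$. Every exponential budget therefore entails an exponential loss in sample size. We now find the budget at which the loss becomes bounded.

**THEOREM 3.** *Let $d\ge6$. For all budgets, with $t=\max\{(uq)^{-1/d},1/m\}$,*

$$RR(u,q,m)\ge1+t^2/125-16/d.\tag{5.1}$$

*Conversely, for $0<t\le1/12$, ordinary cubical bins give*

$$RR(1,t^{-d},1/t)\le1+144t^2.\tag{5.2}$$

*Consequently, the sample size factor stays bounded as $d\to\infty$ only if $(uq)^{1/d}$ and $m$ are both at least $c\sqrt d$ for some $c>0$. For every $c>0$, it does stay bounded when $u=1$ and $q^{1/d}=m=c\sqrt d$.*

PROOF. Repeat the last step of Section 3.2 with (3.4) in place of (3.3). This gives

$$RR\ge(1+t^2/125-6/d)^{2d/(d+4)}-4/(d+4).$$

The exponent lies between 1 and 2, so Bernoulli's inequality yields (5.1).

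For (5.2), put $\delta=12t$ and $\Gamma=\delta\mathbb Z^d$, and let $w$ be uniform on the centered cube of side $\delta$. Let $\xi$ have the spherical Epanechnikov density with covariance $I$, so that $|\xi|\le\sqrt{d+4}$. Define

$$r(x)=E\prod_{k=1}^d(1-|x_k+\xi_k|/\delta)_+.$$

The reading weights are the law of an unbiased random rounding of $x+\xi$ to the lattice. Thus we have a lattice rule, with $\|\Sigma(x)\|\le1+\delta^2/4+\delta^2/12$ and $\lambda=\pi/\delta$. Convolution with a density does not increase an $L_2$ norm, so $R=\delta^{-2d}\int r^2\le A_d$. With $\kappa=1$, the bound (4.1) is at most

$$(1+\delta^2/3)^2+16\delta^4/\pi^4\le1+\delta^2.$$

The bins read at a point lie in a ball of radius $\sqrt{d+4}+\frac32\delta\sqrt d$. By (2.4), their number is at most $(12/\delta)^d=t^{-d}$. Also $1/(A_dV)\le(\sqrt{2\pi e}/\delta)^d<t^{-d}$. This proves (5.2).

The final assertions follow because $RR^{(d+4)/4}$ is bounded exactly when $RR\le1+O(1/d)$. ∎

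At the bin centers, the estimator in (5.2) is an ASH with a general weighting function. Thus, when a bounded loss is required, Scott's method of fine binning followed by smoothing has the smallest possible order of both $(uq)^{1/d}$ and $m$.

## 6. Examples.

Our first example is the frequency polygon. Theorem 1 applies to every choice of bins and nonnegative interpolation weights with $u=1$ and $q=d+1$. The sample size factor is at least $\{1+(d+1)^{-2/d}\}^{d/2}/B_d$; see Table 1.

TABLE 1. *Lower bounds on the sample size factor of any frequency polygon*

| $d$ | 2 | 4 | 10 | 20 |
|---|---|---|---|---|
| factor | 1.10 | 1.51 | 6.1 | 105 |

Our second example concerns the division of work between writing and reading. Table 2 gives values of the limit in Theorem 2(i).

TABLE 2. *Least possible relative risk as $d\to\infty$*

| $u^{1/d}$ | 1 | 1.26 | 1 | $\sqrt2$ | 1 | 2 |
|---|---|---|---|---|---|---|
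| $q^{1/d}$ | 1 | 1.26 | 2 | $\sqrt2$ | 4 | 2 |
| $RR$ | 4 | 1.59 | 1.56 | 1.28 | 1.13 | 1.06 |

For $uq=t^{-d}$, disjoint bins give $\Lambda=1+t^2$. Equal costs give $\Lambda=\Psi(t)$, which equals $2t$ for $t\ge16/27$ and is $1+t^2/2+O(t^4)$ for small $t$. At large budgets, therefore, overlapping counters halve the excess risk for the same product $uq$.

For comparison, the product triangle kernel, which is the limit of the ASH with infinitely many shifts, has relative risk tending to $(4\pi e/27)^2\approx1.60$. In high dimensions it can be surpassed by writing and reading $1.26^d$ counters.

## 7. Discussion and conclusions.

Among nonnegative linear estimators, the cost of a histogram and the efficiency of a kernel cannot be had together in high dimensions. The limiting factor 4 in IMSE is attained with one counter written and $O(d^2)$ read, and no subexponential budget improves it. Beyond that range, the function $\Lambda$ gives the whole tradeoff.

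The costs $u$ and $q$ describe direct evaluation from the counters. One may instead smooth all the counts in advance, for example by a fast Fourier transform, and then consult a table. The storage bounds in Theorems 1–3 still apply, because they depend only on the representation (2.1) and not on how the sum is computed.

The results have three limitations. First, $n$ tends to infinity before $d$ does. Second, we count the counters touched but not the work of locating them, and the rules of Section 4 are existence results. Third, nonnegativity is an assumption, as it is in the optimality of the Epanechnikov kernel itself. We prove nothing about signed weights or data-dependent bins, and the corresponding tradeoffs remain to be found.

## APPENDIX

In the limit $\rho\to1$, the covariance bound below is an entropy form of the Blaschke–Santaló inequality; see Fathi (2018). For $\rho<1$, the theorem is a coupling counterpart of an inequality of Nakamura and Tsuji (2024). We give a direct proof using the triangular maps of Rosenblatt (1952) and Knothe (1957). Running the two maps in opposite orders adapts the time reversal used by Courtade, Fathi and Mikulincer (2024).

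**THEOREM 4.** *Let $X$ and $Y$ have bounded densities of bounded support in $\mathbb R^d$, and let $0\le\rho<1$. There is a coupling whose mutual information and covariances satisfy*

$$I(X;Y)\le-\tfrac d2\log(1-\rho^2),\qquad\sum_{k=1}^d\operatorname{Cov}(X_k,Y_k)\ge\rho\,d\,s(X)s(Y).\tag{A.1}$$

PROOF. Let $(W_k,W'_k)$, $k=1,\dots,d$, be independent standard Gaussian pairs with correlation $\rho$. Generate $X$ by successive conditional quantiles in the order $1,\dots,d$, and generate $Y$ in the reverse order:

$$X_k=F_k(W_1,\dots,W_k),\qquad Y_k=G_k(W'_k,\dots,W'_d).$$

Then $I(X;Y)\le I(W;W')$, which is the first inequality.

The function $F_k$ is nondecreasing in $W_k$. Almost surely, its derivative $\partial_kF_k$ is the Gaussian density at $W_k$ divided by the conditional density of $X_k$ at its realized value. The same holds for $G_k$. The logarithms of these derivatives are integrable under our assumptions, and the chain rule for entropy gives

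$$\sum_kE\log\partial_kF_k=d\log s(X),\qquad\sum_kE\log\partial_kG_k=d\log s(Y).\tag{A.2}$$

Fix $k$, and condition on $(W_1,\dots,W_{k-1})$ and $(W'_{k+1},\dots,W'_d)$. The conditional mean of $X_k$ depends only on the first of these vectors, and that of $Y_k$ only on the second. The two vectors are independent, so the conditional means are uncorrelated. Thus $\operatorname{Cov}(X_k,Y_k)$ is the expected conditional covariance. The lemma below and Jensen's inequality give

$$\operatorname{Cov}(X_k,Y_k)\ge\rho\exp\{E\log\partial_kF_k+E\log\partial_kG_k\}.$$

Sum over $k$, and use the arithmetic–geometric mean inequality and (A.2). ∎

**LEMMA 1.** *Let $(W,W')$ be a standard Gaussian pair with correlation $\rho\in[0,1)$. Let $F$ and $G$ be bounded and nondecreasing, with $\log F'(W)$ and $\log G'(W')$ integrable. Then*

$$\operatorname{Cov}\{F(W),G(W')\}\ge\rho\exp\{E\log F'(W)+E\log G'(W')\}.$$

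PROOF. Let $\Phi_r$ and $\varphi_r$ be the standard bivariate Gaussian distribution function and density with correlation $r$. Hoeffding's covariance formula and the identity $\partial\Phi_r/\partial r=\varphi_r$ show that the covariance equals

$$\iint(\Phi_\rho-\Phi_0)\,dF\,dG=\int_0^\rho\iint\varphi_r\,dF\,dG\,dr\ge\int_0^\rho\iint\varphi_r(x,y)F'(x)G'(y)\,dx\,dy\,dr.$$

Apply Jensen's inequality to the inner integral. The marginals of $\varphi_r$ do not depend on $r$, and the result follows. ∎
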